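# Multiple maxima and hardness of fitting bi-directed graph models to categorical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood estimation in discrete bi-directed graph models. For every fixed graph containing an induced chain of five nodes, with the numbers of levels part of the input, it is NP-hard to approximate the deviance within some constant factor, even when all counts are positive. If zero counts are allowed, the set of estimates for the 5-chain can have the homotopy type of any nonempty compact real algebraic set defined over the rationals. With positive counts, the estimate can fail to be unique already for five binary variables, which answers a question of Drton and Richardson. Among forests, the 5-chain is the only obstacle to uniqueness and efficient fitting with positive counts.

## 1. Introduction

This paper concerns the likelihood function of graphical models of marginal independence for contingency tables. In these models two groups of variables are independent whenever no edge of a bi-directed graph joins them (Cox and Wermuth, 1993; Richardson, 2003).

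Two fitting methods are in common use. Lupparelli, Marchetti and Bergsma (2009) express the model by zero constraints on marginal log-linear parameters and adapt the algorithm of Aitchison and Silvey (1958). They note that it has no guarantee of convergence; see also Evans and Forcina (2013). Drton and Richardson (2008a) use iterative conditional fitting. Both methods search for a solution of the likelihood equations, whereas estimates and tests require the global maximum.

As an example, consider five variables with levels $\pm1$ and the graph
$$1\leftrightarrow2\leftrightarrow3\leftrightarrow4\leftrightarrow5,$$
called the 5-chain. For the counts of Table 1 the uniform distribution solves the likelihood equations. We shall see that it is not a local maximum, and that there are at least two global maxima.

*Table 1. Artificial data on 136 individuals. Each entry is the common count of four cells.*

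| $(x_2,x_4)$ | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
| $x_1x_3x_5=+1$ | 14 | 1 | 1 | 1 |
| $x_1x_3x_5=-1$ | 1 | 1 | 1 | 14 |

For Gaussian variables, multiple maxima are known to occur in seemingly unrelated regressions (Drton and Richardson, 2004). For binary variables, Drton and Richardson (2008a) asked whether any bi-directed graph admits non-degenerate counts with more than one local maximum. Boege, Petrović and Sturmfels (2022) computed maximum likelihood degrees of small marginal independence models, but these degrees count complex critical points. We know of no published answer to the question, or to the question of whether the global maximum can be found efficiently.

Our main result, Proposition 3, is that in general it cannot, unless P = NP. For any fixed graph with an induced 5-chain, and with unrestricted numbers of levels, no algorithm polynomial in the size of the full table approximates the deviance within a certain constant factor. The graph condition is mild. It holds whenever two nodes are at distance four, and for a proportion of all graphs tending to one with the number of nodes. The proof encodes systems of polynomial equations in the likelihood of the 5-chain.

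Section 2 defines the models. Section 3 constructs tables with positive counts and several estimates. Section 4 gives the encoding, and Section 5 derives its consequences and settles the case of forests. Section 6 is a short discussion.

## 2. Discrete bi-directed graph models and their likelihood

Let $G$ be a bi-directed graph on a set $V$ of $d$ nodes. Let $X_v$, $v\in V$, be categorical variables forming a table with $c$ cells. A set of nodes is called connected or disconnected according to the subgraph it induces.

**Definition 2.1.** The model $B(G)$ consists of the distributions under which $X_{C_1},\dots,X_{C_r}$ are mutually independent whenever $C_1,\dots,C_r$ are the connected components of a disconnected set.

Zero probabilities are allowed, so $B(G)$ is compact. For counts $n(i)$ with total $N$, the log-likelihood and the deviance are
$$\ell_n(p)=\sum_i n(i)\log p(i),\qquad \mathrm{dev}_n(p)=2\sum_i n(i)\log\frac{n(i)}{Np(i)},$$
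where cells with zero count are omitted. The minimum deviance over $B(G)$ is denoted by $\mathrm{dev}^*(n)$, and an *estimate* is a distribution attaining it. If all counts are positive, every estimate is positive.

Independent random transformations of the single variables preserve $B(G)$. In particular, replace each variable independently, with probability $\eta$, by a uniform draw. This turns $p\in B(G)$ into $p^\eta\in B(G)$, with
$$p^\eta\ge(1-\eta)^dp,\qquad p^\eta\ge\eta^d/c. \tag{1}$$

The next two lemmas let us work with induced subgraphs and with zero counts.

**Lemma 1.** Let $n$ be a table for $X_A$, $A\subseteq V$, and put $\tilde n(i)=n(i_A)$. Let $c'$ be the number of cells of $X_{V\setminus A}$. Then the minimum deviance of $\tilde n$ under $G$ is $c'$ times that of $n$ under the induced subgraph $G_A$. The product of any estimate for $n$ with the uniform distribution on $X_{V\setminus A}$ is an estimate for $\tilde n$.

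*Proof.* If $p\in B(G)$, then $p_A\in B(G_A)$, and concavity of the logarithm gives $\mathrm{dev}_{\tilde n}(p)\ge c'\,\mathrm{dev}_n(p_A)$. The product of a member of $B(G_A)$ with the uniform distribution belongs to $B(G)$ and gives equality. ∎

**Lemma 2.** Let $K$ be a positive integer and $N'=KN+c$. For fixed $d$,
$$\mathrm{dev}^*(Kn+1)=K\,\mathrm{dev}^*(n)+O(c\log N').$$

*Proof.* We have $\ell_{Kn+1}(p)=K\ell_n(p)+\sum_i\log p(i)\le K\ell_n(p)$. Taking $\eta=1/N'$ in (1) gives $\ell_{Kn+1}(p^\eta)\ge K\ell_n(p)-O(c\log N')$. Hence the maximized log-likelihoods of $Kn+1$ and $Kn$ differ by $O(c\log N')$. So do the saturated ones, because $0\le(a+1)\log(a+1)-a\log a\le1+\log N'$ for integers $0\le a<N'$. ∎

## 3. Tables with several estimates

In this section each $X_v$ is a vector of signs, and $u$ is the uniform distribution. A *monomial* is a product of distinct signs, and its *support* is the set of nodes involved. Its *factors* are the subproducts belonging to the connected components of its support.

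The monomials form a group and an orthonormal basis under $u$. Since they span all functions, $p\in B(G)$ if and only if
$$E_p\chi=\prod_{\phi\text{ factor of }\chi}E_p\phi\qquad\text{for every monomial }\chi. \tag{2}$$
The counts in the next lemma are built from a cycle inequality of the cut polytope (Barahona and Mahjoub, 1986).

**Lemma 3.** Let $\chi_1,\dots,\chi_m$, $m\ge3$, be monomials with disconnected supports, generating a group $\Gamma$. Suppose that their product is 1, that no proper nonempty subproduct is 1, and that:

1. $\chi_1$ has exactly two factors $\alpha$ and $\beta$, and $\alpha\notin\Gamma$;
2. every other $\chi_j$ has a factor outside $\Gamma\cup\alpha\Gamma$;
3. there are numbers $\lambda_j$, with $\lambda_1=2$ and $\sum_j\lambda_j=2$, such that $\sum_{j\in J}\lambda_j=1$ whenever $\alpha\prod_{j\in J}\chi_j$ has disconnected support.

Then some table with positive counts has at least two estimates.

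*Proof.* Put $\epsilon_j=\chi_j$ for $j<m$, and $\epsilon_m=-\chi_m$. Under $u$, the vector $(\epsilon_j)$ is uniform on the sign vectors with product $-1$. Hence $r=m-2-\sum_j\epsilon_j$ takes nonnegative integer values. It vanishes on the event $Z_j$ that $\epsilon_j$ is the only negative entry. Define
$$g=2^{m-1}\alpha\sum_j\lambda_j1_{Z_j}.$$
Then $rg=0$, and $g$ is a combination of the monomials in $\alpha\Gamma$. The coefficient of $\alpha\prod_{j\in J}\epsilon_j$ is $2-2\sum_{j\in J}\lambda_j$. Thus only nonconstant monomials with connected support occur in $g$. Writing $\hat g$ for the coefficients, we have $\hat g(\alpha)=2$ and $\hat g(\beta)=-2$.

Give each monomial $\phi$ with nonempty connected support the expectation $\tau\hat g(\phi)$, and define the other expectations by (2). For small $\tau$ this defines a positive $p_\tau\in B(G)$, with
$$p_\tau/u=1+\tau g+\tau^2h+O(\tau^3).$$
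Here $\hat h(1)=0$ and $\hat h(\chi_1)=-4$, while $\hat h(\chi_j)=0$ for $j>1$ by condition 2. Since $rg=0$,
$$E_u[r\log(p_\tau/u)]=4\tau^2+O(\tau^3).$$
Fix $\tau$ making this positive. For a large integer $K$, the counts $n=Kr+1$ then satisfy $\ell_n(p_\tau)>\ell_n(u)$.

Let $H$ be the group of sign changes fixing every $\chi_j$. It preserves $n$ and $B(G)$. If $p\in B(G)$ is invariant under $H$, all monomials outside $\Gamma$ have mean zero. Each $\chi_j$ has such a factor, so $E_p\chi_j=0$ by (2). Therefore $E_pn=E_un$, and Jensen's inequality gives
$$\ell_n(p)-\ell_n(u)\le N\log(E_pn/E_un)=0. \tag{3}$$
Hence no estimate is invariant, and the orbit of an estimate contains at least two estimates. ∎

**Proposition 1.** Suppose that $G$ has one of the following induced subgraphs:

(a) the 5-chain;

(b) two disjoint triangles joined by two disjoint edges;

(c) the complement of a cycle of length $m\ge5$, which for $m=5$ is the 5-cycle.

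Then some table with positive counts has at least two estimates. All variables can be taken binary in cases (a) and (b), and with at most four levels in case (c).

*Proof.* By Lemma 1 it suffices to verify the conditions of Lemma 3 for these graphs. For binary variables we denote a monomial by its support.

(a) Take $(\chi_j)=(24,1235,1345)$ and $\alpha=2$. Then $\alpha\Gamma=\{2,4,135,12345\}$, and only $135=\alpha\chi_2$ is disconnected. Take $\lambda=(2,1,-1)$. The factors $5$ and $1$ satisfy condition 2.

(b) Let the triangles be $123$ and $456$, joined by $2\leftrightarrow6$ and $3\leftrightarrow5$. Take $(\chi_j)=(25,1234,1456,36)$ and $\alpha=2$. Then
$$\alpha\Gamma=\{2,5,134,146,236,356,12345,12456\}.$$
The disconnected members are $134=\alpha\chi_2$ and $146=\alpha\chi_1\chi_3$. Take $\lambda=(2,1,-1,0)$. The factors $4$, $1$ and $3$ satisfy condition 2.

(c) Number the nodes cyclically, so that the disconnected sets are those of two or three consecutive nodes. Let node $j$ carry two signs $x_j,y_j$, and put
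$$e_j=x_jy_{j+1},\qquad\chi_j=e_{j-1}e_j,\qquad\alpha=x_1y_1.$$
The group $\Gamma$ consists of the products of an even number of the $e_j$. Multiplication by $\alpha$ can remove only node 1 from the support, and does so only if both $e_m$ and $e_1$ occur. Hence the members of $\alpha\Gamma$ involving fewer than four nodes are $\alpha$, $\alpha\chi_1$, $\alpha\chi_2$ and $\alpha\chi_m$. Only the last two are disconnected. Take $\lambda_1=2$, $\lambda_2=\lambda_m=1$, $\lambda_3=-2$ and the other $\lambda_j$ zero. For $j>1$, the factor $x_jy_j$ satisfies condition 2. ∎

**Example 1.** The counts of Table 1 are a combination of the constant and the three monomials of case (a). They are orthogonal to all monomials with connected support, which by (2) span the tangent space at $u$. So $u$ is stationary. By (2), the distributions
$$p_a(x)=\tfrac1{32}\{(1+ax_2)(1+ax_4)-2a\,x_1x_2x_3x_4x_5\}$$
belong to the model for small $a$, and direct expansion gives $\ell_n(p_a)-\ell_n(u)=8a^2+O(a^4)$. Inequality (3) applies as before, so there are at least two estimates, none invariant under $H$.

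The Aitchison–Silvey update commutes with sign changes, since these permute the cells and change the constrained multivariate logistic parameters only in sign. In exact arithmetic, its iterates from the observed table or from $u$ therefore stay invariant. They cannot converge to an estimate, whatever the step sizes.

## 4. The likelihood of the 5-chain model

Write the 5-chain as $S\leftrightarrow X\leftrightarrow W\leftrightarrow Y\leftrightarrow T$. Its model is defined by
$$S\perp(W,Y,T),\qquad(S,X)\perp(Y,T),\qquad(S,X,W)\perp T, \tag{4}$$
because any disconnected set can be split successively at its missing inner nodes. We let $X$ and $Y$ take the values 0 and 1.

**Lemma 4.** Suppose that (4) holds and that all levels of $S,W,T$ have positive probability. Then $S,W,T$ are mutually independent, and we may write
$$P(X=1\mid s,w,t)=\xi_s(w),\qquad P(Y=1\mid s,w,t)=\zeta_t(w).$$
With moments taken over $W$,
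$$|\mathrm{cov}(\xi_s,\zeta_t)|\le E\min(\xi_s,1-\xi_s,\zeta_t,1-\zeta_t). \tag{5}$$
Conversely, let $S,W,T$ be independent, and let $\xi_s,\zeta_t$ take values in $[0,1]$ with $\mathrm{cov}(\xi_s,\zeta_t)=0$ for all $s,t$. Drawing $X$ and $Y$ conditionally independently with these probabilities gives a distribution satisfying (4).

*Proof.* The first assertions follow from the first and third statements in (4). Given these, the second statement is equivalent to
$$0=\mathrm{cov}(X,Y\mid s,t)=\mathrm{cov}(\xi_s,\zeta_t)+E\,\mathrm{cov}(X,Y\mid s,W,t)$$
for all $s,t$. This proves the converse. It also proves (5), because the last conditional covariance is bounded in absolute value by both $\xi_s(1-\xi_s)$ and $\zeta_t(1-\zeta_t)$. ∎

### 4.1. The table associated with a system of equations

The data will prescribe the functions $\xi_s$ and $\zeta_t$ on part of their domain. Completing them will amount to solving a system of the following kind, a variant of the systems of Abrahamsen, Adamaszek and Miltzow (2022).

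**Definition 4.1.** A *reciprocal system* has unknowns $z_i\in[\frac12,2]$, arranged in disjoint pairs $\{i,i'\}$ with $z_iz_{i'}=1$. It also has linear equations $\sum_{i\in I}z_i=b$, where $1\le|I|\le5$, $2b$ is an integer and $0\le b\le2|I|$.

Given such a system, introduce a coordinate $\omega_j$ for each pair $j$, and a coordinate $\omega_e$ for each linear equation $e$. These are functions of $W$. Under the uniform distribution $u$ of $W$, we require them to be uniform on $\{1,\dots,L\}$, where $L=2^{34}$, and any seven of them to be independent.

This needs only polynomially many levels (Joffe, 1974). Let $W$ range over the polynomials of degree less than seven over the smallest field of characteristic two whose order is at least $L$ and at least the number of coordinates. Evaluate $W$ at distinct points, and retain 34 bits of each value.

We now define partial functions $f_s$ and $g_t$ of $w$, with values 0 and 1. For each pair $j=\{i,i'\}$, divide the range of $\omega_j$ into five classes and use Table 2.

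*Table 2. The functions of a pair. An asterisk means undefined.*

| Class | Proportion | $f_j$ | $g_i$ | $g_{i'}$ |
|---|---|---|---|---|
| 1 | 1/8 | 0 | * | 0 |
| 2 | 1/8 | 1 | 0 | * |
| 3 | 1/16 | 1 | 1 | 0 |
| 4 | 1/16 | 0 | 0 | 1 |
| 5 | 5/8 | * | 0 | 0 |

For an equation $e=(I,b)$, put $y_e=1-(|I|+b)/16$, which lies in $[\frac1{16},\frac{15}{16}]$. Let $g_e$ be the indicator of $\omega_e\le Ly_e$. Call a pair *involved* in $e$ if it meets $I$, and define two events:

- $A_e$: all involved pairs are in classes 3, 4 or 5, and exactly one of the $g_t$, $t\in I\cup\{e\}$, equals 1;
- $O_e\subseteq A_e$: all involved pairs are in class 5, and $g_e=1$.

Set $f_e=0$ outside $A_e$ and $f_e=1$ on $O_e\cap\{\omega_e=1\}$. Leave it undefined elsewhere.

The levels of $S$ are 0 and the indices of the functions $f$. The levels of $T$ are 0 and the indices of the functions $g$. Let $M$ be the total number of functions, and fix an integer $R\ge2$. For each $w$, the table contains the following observations of $(S,X,W,Y,T)$:

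- one observation $(s,f_s(w),w,0,0)$ for each $f_s$ defined at $w$;
- one observation $(0,0,w,g_t(w),t)$ for each $g_t$ defined at $w$;
- enough observations $(0,0,w,0,0)$ to bring the total for $w$ to $RM$.

For fixed $R$, the table can be computed in polynomial time. Let $Q$ be $M$ times the number of levels of $W$, so that $N=RQ$.

### 4.2. The deviance of the table

Let $\pi_S$, $\pi_W=u$ and $\pi_T$ be the observed margins, and put
$$D_0=2\sum n\log\frac{n}{N\pi_S\pi_W\pi_T}.$$
Replacing $\pi_S$ and $\pi_T$ by other distributions can only increase this sum. Giving each nonzero level the probability $1/(RM)$ makes every ratio at most $(1-1/R)^{-2}$. Hence
$$D_0\le8Q. \tag{6}$$

Let $p$ be a member of the model with finite deviance, so that Lemma 4 applies. Let $\tilde\xi_s$ equal $f_s$ where $f_s$ is defined, and $\xi_s$ elsewhere. Call $E_u|\xi_s-\tilde\xi_s|$ the *error* of $f_s$. Define $\tilde\zeta_t$ and the error of $g_t$ in the same way, and put
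$$z_i(p)=16E_u\tilde\zeta_i-1\in[0,2].$$

Since $S,W,T$ are independent,
$$\mathrm{dev}_n(p)=D_0+2N\sum_{U=S,W,T}\mathrm{KL}(\pi_U\|p_U)-2\sum n\log p(x,y\mid s,w,t), \tag{7}$$
where KL is the Kullback–Leibler divergence. The observation generated by $f_s$ at $w$ has conditional probability at most $1-|\xi_s(w)-f_s(w)|$, and similarly for $g_t$. With Pinsker's inequality this gives
$$\mathrm{dev}_n(p)\ge D_0+N\|p_W-u\|_1^2+2Q\,\bar\delta, \tag{8}$$
where $\bar\delta$ is the average of the $M$ errors.

**Lemma 5.** For each solution $z$ of the system there is a member $p$ of the model, depending continuously on $z$, with $\mathrm{dev}_n(p)=D_0$ and $z(p)=z$.

*Proof.* Use the observed margins for $S,W,T$, and put $\xi_0=\zeta_0=0$. By Lemma 4 and (7), it suffices to extend the $f_s$ and $g_t$ to functions $\xi_s,\zeta_t$ with values in $[0,1]$ and with all $\mathrm{cov}(\xi_s,\zeta_t)=0$.

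Put $\zeta_e=g_e$, and put $\zeta_i=z_i/2$ where $g_i$ is undefined. Then $E\zeta_e=y_e$, and $E\zeta_i=y_i$ with $y_i=(1+z_i)/16$.

For a pair $j=\{i,i'\}$, choose $\xi_j$ constant on class 5 so that $E\xi_j=1/(1+z_i)$. This is possible because the target lies in $[\frac13,\frac23]\subset[\frac3{16},\frac{13}{16}]$. Table 2 and $z_iz_{i'}=1$ give
$$E(\xi_j\zeta_i)=\tfrac1{16}=E\xi_j\,E\zeta_i,\qquad E\{(1-\xi_j)\zeta_{i'}\}=\tfrac1{16}=(1-E\xi_j)\,E\zeta_{i'}.$$
Every other $\zeta_t$ is independent of $\xi_j$.

For an equation $e$, the numbers $y_t$, $t\in I\cup\{e\}$, sum to one. Define a distribution $\nu$ on $A_e$ in three steps.

1. Choose $t\in I\cup\{e\}$ with probability $y_t$. Set this $g_t$ to 1, and the others with index in $I\cup\{e\}$ to 0.
2. Independently for each $i\in I$ with $i'\notin I$, set $g_{i'}=0$ if $i$ was chosen. Otherwise set $g_{i'}=1$ with probability $y_{i'}/(1-y_i)\le3/13$, and $g_{i'}=0$ with the remaining probability.
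3. Draw $w$ uniformly among the points of $A_e$ with these values.

Then $E_\nu\zeta_t=y_t$ for $t=e$ and for both members of every involved pair.

The pattern chosen specifies an event in at most six coordinates, of $u$-probability at least $16^{-6}$. Thus the function $2^{-24}\nu/u$ takes values in $[0,1]$. On $O_e$ it is a constant not less than
$$2^{-24}\nu(O_e)\ge2^{-28}(10/13)^5>2^{-30}.$$
The points with $\omega_e=1$ form at most a fraction $2^{-30}$ of $O_e$. We may therefore raise the function to 1 at these points and lower it uniformly on the rest of $O_e$, keeping it nonnegative and preserving its mean. Call the result $\xi_e$.

This function extends $f_e$. The $\zeta_t$ just listed are constant on $O_e$, so they satisfy $E(\xi_e\zeta_t)/E\xi_e=E_\nu\zeta_t=E\zeta_t$. Every other $\zeta_t$ is independent of $\xi_e$, because any seven coordinates are independent. All the choices are continuous in $z$. ∎

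**Lemma 6.** Let $p$ be a member of the model with finite deviance and $\|p_W-u\|_1\le\delta$, and put $z=z(p)$.

(a) If the three functions of a pair have errors at most $\delta$, then $z_iz_{i'}=1+O(\delta)$.

(b) If, for an equation $e=(I,b)$, the functions $f_e$, $g_e$ and $g_i$, $i\in I$, have errors at most $\delta$, then $\sum_{i\in I}z_i=b+O(\delta)$.

The implied constants are absolute.

*Proof.* Suppose that $f_s$ and $g_t$ have errors at most $\delta$, and that at each $w$ at least one of them is defined. The minimum in (5) is then at most $|\xi_s-\tilde\xi_s|+|\zeta_t-\tilde\zeta_t|$. As all the functions lie in $[0,1]$,
$$\mathrm{cov}_u(\tilde\xi_s,\tilde\zeta_t)=O(\delta). \tag{9}$$

(a) Apply (9) to $f_j$ with $g_i$ and with $g_{i'}$. Writing $\mu=E_u\tilde\xi_j$, Table 2 gives
$$\mu(1+z_i)=1+O(\delta),\qquad(1-\mu)(1+z_{i'})=1+O(\delta).$$
Thus $1/(1+z_i)+1/(1+z_{i'})=1+O(\delta)$, and the claim follows because $z_i,z_{i'}\in[0,2]$.

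(b) The function $f_e$ is undefined only within $A_e$. There the $g_t$, $t\in I\cup\{e\}$, are defined and sum to one. Outside $A_e$ we have $\tilde\xi_e=0$. Summing (9) over these $t$ gives
$$E_u\tilde\xi_e\,\Big(1-y_e-\sum_{i\in I}\frac{1+z_i}{16}\Big)=O(\delta).$$
The bracket equals $(b-\sum_Iz_i)/16$, and $E_u\tilde\xi_e\ge(5/8)^5/L$. ∎

Combining (8), Lemma 5 and the case $\delta=0$ of Lemma 6, we obtain
$$\mathrm{dev}^*(n)=D_0\iff\text{the reciprocal system has a solution.} \tag{10}$$

## 5. Maximum likelihood estimation and its complexity

### 5.1. The set of estimates

The first consequence is a universality result in the spirit of Mnëv (1988).

**Proposition 2.** Consider the 5-chain model with $X$ and $Y$ binary and arbitrary numbers of levels for $S,W,T$.

(a) Let $Z\subset\mathbb R^k$ be a nonempty compact set of common zeros of polynomials with integer coefficients. There is a table, with zero counts allowed, whose set of estimates is homotopy equivalent to $Z$. An affine map with convex fibres sends this set onto $Z$.

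(b) With zero counts allowed, deciding whether $\mathrm{dev}^*(n)=D_0$ is hard for the existential theory of the reals.

(c) For each $k$, some table with positive counts and a number of cells polynomial in $k$ has a likelihood with at least $2^k$ local maxima.

*Proof.* (a) First consider a solvable reciprocal system. By (7) and (10), the estimates are the members of the model that have the observed margins for $S,W,T$ and give conditional probability one to each observed $(x,y)$. On this set
$$z_i(p)=16P(Y=1\mid T=i)-1$$
is affine in $p$. By Lemmas 5 and 6, its image is the solution set.

Fixing $z(p)$ fixes the margin of $(Y,T)$, and all three statements in (4) then become linear in $p$. So the fibres are convex. Moving linearly within each fibre to the point given by Lemma 5 is a deformation retraction onto a copy of the solution set.

It remains to represent $Z$ by a reciprocal system. Write each unknown as $1+a$. The linear equations can impose
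$$a=0,\qquad a=\tfrac12,\qquad a+a'=0,\qquad a+a'+a''=0.$$
Two negations produce a copy. Thus a new unknown can be forced to represent a negative, a sum or a half of earlier quantities. The partner of $1+a$ represents $\rho(a)=1/(1+a)-1$, and
$$\rho\Big(\frac{\rho(a)+\rho(-a)}2\Big)=-a^2.$$
So squares, and hence products, are also available.

Let the finitely many polynomials $P_j$ defining $Z$ have degree at most $q$, with $q\ge1$. Produce a constant $\tau=2^{-h}$ by repeated halving. Introduce unknowns $1+a_1,\dots,1+a_k$, compute the homogeneous polynomials $\tau^qP_j(a/\tau)$ from $a$ and $\tau$, and set them to zero. All intermediate quantities in this last computation tend to zero with $(a,\tau)$. For large $h$ they therefore lie in the permitted range whenever $a\in\tau Z$. They are determined continuously by $a$, so $a/\tau$ maps the solution set homeomorphically onto $Z$.

(b) Abrahamsen, Adamaszek and Miltzow (2022) prove that solvability in $[\frac12,2]$ of equations of the forms $x=1$, $x+y=z$ and $xy=1$ is complete for the existential theory of the reals. For any unknown $x$ we may introduce $\bar x$ with $x+\bar x=5/2$. This preserves the range, and doing it twice gives a copy. Then $x+y=z$ becomes $x+y+\bar z=5/2$. The equation $xy=1$ becomes $x'+\bar y=5/2$, where $x'$ is the partner of $x$. Now apply (10).

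(c) Take $k$ pairs with $z_i+z_{i'}=5/2$. There are $2^k$ solutions, so the estimates form $2^k$ disjoint compact sets. Surround them by disjoint compact neighbourhoods in the model. On the boundaries of these neighbourhoods, $\ell_n\le\max\ell_n-2\theta$ for some $\theta>0$.

By (1), each neighbourhood contains a positive distribution with $\ell_n>\max\ell_n-\theta$. For large $K$, the function $\ell_{Kn+1}$ is greater at this distribution than anywhere on the boundary. It therefore has a local maximum inside each neighbourhood. ∎

### 5.2. Approximation of the deviance

The input to the fitting problem is the full table, with every cell listed. The size of the table is therefore not itself the source of the following difficulty.

**Proposition 3.** There is an absolute constant $\varepsilon>0$ with the following property. Fix a graph $G$ containing an induced 5-chain, and let the numbers of levels be part of the input. Then it is NP-hard to approximate $\mathrm{dev}^*(n)$ within a factor $1+\varepsilon$.

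For any fixed $\theta>0$, this remains true for tables in which all but three variables are binary, all counts are positive and polynomially bounded in the number of cells, and $\mathrm{dev}^*(n)\le\theta N$. If the graph is part of the input, the approximation is NP-hard with positive counts and all variables binary.

*Proof.* By Lemma 1 it suffices to treat the 5-chain. We use the following theorem of Feige (1998). Consider 3-CNF formulas with three distinct variables in each clause and each variable in five clauses. There is $\sigma>0$ such that it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\sigma$ of the clauses.

Represent each Boolean variable and its negation by a pair with $z_i+z_{i'}=5/2$. The two solutions are $(2,\frac12)$ and $(\frac12,2)$, and the value 2 stands for true. For each clause introduce two slack unknowns, from two new pairs, and require that they and the three literals sum to 7. The slack unknowns can have any sum in $[1,4]$, so this is possible exactly when some literal is true.

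Construct the table of Section 4.1. If the formula is satisfiable, then $\mathrm{dev}^*(n)=D_0$.

Conversely, suppose that $\mathrm{dev}_n(p)\le D_0+\delta^2Q$. By (8), $\|p_W-u\|_1\le\delta$, and at most $\delta M$ functions have error above $\delta$. Discard a clause if one of these functions belongs to its equation, to its five pairs, or to the equations of its three Boolean variables. Each function affects at most five clauses, and $M$ is at most a constant times the number of clauses. So we discard a fraction $O(\delta)$ of the clauses.

Declare the variable represented by $z_i$ true if $z_i(p)>1$. In a remaining clause, Lemma 6 puts each Boolean pair within $O(\delta)$ of $(2,\frac12)$ or $(\frac12,2)$. It also shows that the three literal values sum to at least $3-O(\delta)$, since the slack values are at most 2. For small $\delta$ the clause is therefore satisfied.

Fix $\delta\le1$ small enough in terms of $\sigma$. The two kinds of formula then give, respectively,
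$$\mathrm{dev}^*(n)=D_0\le8Q\qquad\text{and}\qquad\mathrm{dev}^*(n)>D_0+\delta^2Q.$$

Now replace $n$ by $Kn+1$, with $K=c^2$. By Lemma 2, this multiplies the minimum deviance by $K$, up to an error $O(c\log c)=o(KQ)$. The number $D_0$ can be computed to the required accuracy in polynomial time. Hence, for all large formulas, an approximation within a factor $1+\varepsilon$ separates the two cases when $\varepsilon=\delta^2/20$. This constant does not depend on $R$.

Taking $\xi_s=\zeta_t=\frac12$ at all nonzero levels, and $\xi_0=\zeta_0=0$, shows that $\mathrm{dev}^*(n)\le D_0+2Q\log2\le10N/R$. So any $R\ge\max(2,11/\theta)$ gives the stated bound on the deviance.

For the last assertion, add empty levels to $S$ and $T$ until their numbers are powers of two, before passing to $Kn+1$. This leaves $\mathrm{dev}^*(n)$ unchanged, because merging the new levels into old ones preserves the model and cannot lower the likelihood. The number of levels of $W$ is already a power of two. Replace each variable by the complete graph on its binary digits, and join all digits of adjacent variables. The resulting graph defines exactly the model (4), on the same table. ∎

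### 5.3. Split graphs and forests

A graph is *split* if its nodes can be divided into a complete set $C$ and a set $I$ containing no edge. We condition on $X_I$, much as Drton and Richardson (2008b) do with simplicial nodes in the Gaussian case.

**Proposition 4.** Suppose that every component of $G$ is split and that all counts are positive. Then the likelihood has exactly one stationary point among the positive distributions of the model. This point is the estimate, and the minimum deviance can be computed within $\delta$ in time polynomial in the input size and $\log(1/\delta)$.

These conclusions hold for every forest without a 5-chain. Every other forest is covered by Propositions 1 and 3.

*Proof.* The likelihood factorizes over the components, so let $G$ be split. At most one component of a disconnected set meets $C$, and the others are single nodes of $I$. Thus the model says precisely that each $X_v$, $v\in I$, is independent of the vector of its non-neighbours. For positive distributions this means
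$$p(i)=k(i_C\mid i_I)\prod_{v\in I}p_v(i_v),$$
where, for each $v\in I$, the margin of $k$ on the non-neighbours of $v$ in $C$ does not depend on $i_v$.

These constraints are linear in $k$ and do not involve the $p_v$. The log-likelihood is strictly concave in $k$ and the $p_v$, and tends to $-\infty$ on the boundary. This proves uniqueness.

The fitted $p_v$ are the observed margins. Let $k_0$ be the uniform conditional distribution. Optimality of $\hat k$ in the direction of $k_0$ gives $\sum nk_0/\hat k\le N$, and so $\hat k\ge k_0/N$. On the polytope defined by the constraints and $k\ge k_0/N$, the objective is concave, with a Lipschitz constant polynomial in $N$ and $c$. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) then gives the stated running time.

Finally, a tree without a 5-chain has diameter at most three and is therefore split. Every chain in a forest is induced. ∎

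## 6. Discussion

Marginal log-linear parameters show that the positive part of a bi-directed graph model is a smooth manifold. Our results show that smoothness says little about the likelihood as a whole. A change of parameters or of step size may secure convergence to a stationary point. Unless P = NP, it cannot give a polynomial method for the global maximum once the graph has an induced 5-chain and the numbers of levels are unrestricted.

The hardness results concern the worst case. The tables used are very large, the constant $\varepsilon$ is very small, and we make no claim about typical samples from the model. Example 1 shows, however, that multiple maxima occur in a table of ordinary size. Since a suboptimal fit overstates the deviance, it is prudent to use several starting points, including some that break any symmetry of the data.

The classification is complete for forests but not for all graphs. For the graphs in Proposition 1(b) and (c), including the 5-cycle, we have proved non-uniqueness but not hardness. We have not treated the graphs covered by neither Proposition 1 nor Proposition 4.
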